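# The minimal cardinality constraint in model-based trimmed clustering of separated populations

Claude

*Autonomous unpublished manuscript*

**Abstract** The size-constrained trimmed determinant criteria are known to recover $g$ normal populations in $\mathbb R^d$, and to discard the outliers, as the separation tends to infinity, provided that each cluster must have at least $(g+1)d+1$ members. The smallest constraint with this property is determined. For $d,g\ge2$, arbitrary Lebesgue continuous populations, and $q$ widely spread outliers it is $d+g+\min(d,q)$. If recovery is required only in probability, it is $d+\max(1,\min(d,q))$. For populations with bounded densities, finite variances, and non-vanishing proportions, the minimal constraint also yields consistency when sample size and separation grow together at arbitrary rates. For normal populations, the Mahalanobis radius around the means needed to recover $r$ regular observations and all outliers is $\sqrt{2\ln r}$ to first order. All results concern global optima, with dimension and population shapes fixed and the numbers of populations and outliers known.

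**Key words** model-based clustering; determinant criterion; size constraints; outliers; spurious clusters; exact recovery; consistency

## 1 Introduction

The heteroscedastic determinant criterion of Scott and Symons [18] is the maximum likelihood (ML) criterion of the normal classification model with free covariance matrices. Symons [19] added an entropy term for unequal cluster sizes, which gives a maximum a posteriori (MAP) criterion. Rocke and Woodruff [16] combined the former with trimming in the manner of Rousseeuw's [17] minimum covariance determinant. These criteria are affine equivariant, but they reward any small set of observations that happens to lie near a hyperplane. A lower bound on the cluster sizes suppresses such sets and preserves equivariance. Since it also hides genuine small clusters, one wants it as small as possible.

Gallegos and Ritter [8] derived the size-constrained trimmed ML and MAP criteria from a model with $g$ populations in $\mathbb R^d$, $r$ regular observations, and $q$ outliers. Their main result, Theorem 2.1 of [8], treats normal populations. Suppose that the means move away from each other and from the outliers, and that the volume spanned by any $d+1$ outliers diverges. If clusters must have at least $(g+1)d+1$ members, or $gd+1$ when $q=0$, then the optimal partition is almost surely eventually correct. The parameters are recovered in an iterated limit, in which the separation tends to infinity before $r$ does. The authors point out that nearly flat mixed clusters rule out the constraint $d+1$ in general. Their Theorem 2.2 shows that $d+1$ suffices along a special one-parameter family of models.

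Two other lines of work are related. The first begins with Pollard [15] and proves convergence to the optimizer of a population criterion; see Cuesta-Albertos et al. [6], García-Escudero et al. [10], and Gallegos and Ritter [9]. This optimizer generally differs from the generating parameters, see Bryant and Williamson [2]. For the mixture likelihood with an eigenvalue-ratio constraint, Coretto and Hennig [5] relate it to well-separated nonparametric components.

The second line bounds the proportion of wrong labels. Lu and Zhou [14] found the optimal exponent for spherical normal populations. Chen and Zhang [4] found it for unequal covariance matrices in fixed dimension, and Huang and Gu [11] study high dimensions. These papers have no outliers. Jana et al. [12, 13] admit a limited number of adversarial outliers and bound the errors among the regular observations in terms of Euclidean distances between centers. Bakshi and Kothari [1] give robust approximate clustering of non-spherical mixtures. Their results come with efficient algorithms, and the last three allow outliers inside the clusters, which we do not. They do not address the optimum of the determinant criteria or the size constraint it needs.

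We improve the theorem of Gallegos and Ritter in three respects. Throughout, $d$, $g$, and the shapes of the populations are fixed, and the criterion is run with the true values of $g$ and $r$, as in that theorem.

(i) For $d,g\ge2$, the constraint $d+g+\min(d,q)$ is necessary and sufficient, for all Lebesgue continuous populations, Theorem 2.1. This saves at least $(d-1)(g-1)$ members per cluster. For $d=g=10$, the bound drops from $111$ to at most $30$. We also find the exact bounds for recovery in probability and for outliers that may form clumps.

(ii) For populations with bounded densities, finite variances, and non-vanishing proportions, the iterated limit may be replaced with any joint limit, still under the minimal constraint. A separation that does not depend on $r$ already forces correct labels on all observations in the cores of the populations, Theorem 3.1 and Corollary 3.2.

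(iii) For normal populations we determine, to first order, the separation at which partition and outliers are recovered exactly, Theorem 4.1. The error exponent in that theorem is Chen and Zhang's. What is new is that the trimmed criteria attain it in the presence of outliers, with the minimal size constraint and no constraint on the scale parameters.

Auxiliary estimates for scatter matrices are collected in two appendices.

## 2 Statistical model and the minimal cardinality constraint

Let $d\ge1$ and $g\ge2$. For $k\in1..g$, let $(Z^{(k)}_i)_{i\ge1}$ be an i.i.d. sequence of random vectors with a Lebesgue density on $\mathbb R^d$. The $g$ sequences are independent, and we call them the *noise*. The objects are divided into populations $I_1,\dots,I_g$ of sizes $N_1,\dots,N_g$, $\sum N_k=r$, and a set $I_0$ of $q\ge0$ outliers. The objects $i\in I_k$, $k\ge1$, are *regular*. They carry the observations
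$$x_i=m_k+z_i,$$
where $z_i$ runs through $Z_1^{(k)},\dots,Z^{(k)}_{N_k}$. The outliers $x_i$, $i\in I_0$, are points of $\mathbb R^d$. We call $\xi=(m_1,\dots,m_g,(x_i)_{i\in I_0})$ the *configuration*. The random population sizes of [8] are covered by conditioning on them.

For a set $C$ of objects, $\bar x(C)$ is its mean, $W(C)=\sum_{i\in C}(x_i-\bar x(C))(x_i-\bar x(C))^{\mathrm T}$ its SSP matrix, and $S(C)=W(C)/\#C$ its scatter matrix. Fix integers $b_j$ with $d+1\le b_j\le N_j$ and put $b=\min_jb_j$. An *admissible* labelling $\boldsymbol\ell$ discards $q$ objects, which get the label $0$, and divides the others into clusters $C_1,\dots,C_g$ of sizes $n_j\ge b_j$. It is *optimal* if it minimizes
$$T(\boldsymbol\ell)=\sum_{j=1}^g n_j\ln\det S(C_j)+2\theta r\,\mathrm H\Big(\frac{n_1}r,\dots,\frac{n_g}r\Big)\tag{1}$$
among the admissible labellings. Here $\mathrm H$ is the entropy and $\ln0=-\infty$. The choices $\theta=0$ and $\theta=1$ give the ML and MAP criteria (4) and (7) of [8]. All our statements hold for both.

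A labelling is *natural* if its clusters are $I_1,\dots,I_g$ in some order. Natural labellings share one value $T^\circ$ of (1), which is $P$-a.s. finite and does not depend on the configuration. We speak of *recovery* if every optimal labelling is natural.

To describe the spread of the outliers, choose an integer $h$ with $\min(d,q)\le h\le q$ and put
$$\sigma_h=\min\{\det S(A)\mid A\subseteq I_0,\ \#A=h+1\},\qquad \sigma_q=\infty .$$
By Lemma A.1, every set $A$ of more than $h$ outliers has $\det S(A)\ge\sigma_h$. The *separation* $\operatorname{sep}(\xi)$ is the minimum of $\sigma_h$, the distances $\|m_j-m_k\|$, $j\ne k$, and the distances $\|x_i-m_k\|$, $i\in I_0$.

If $d+1$ points span the volume $v$, their scatter matrix has determinant $(d!\,v)^2/(d+1)^{d+1}$. Hence, for $h=\min(d,q)$, the condition $\operatorname{sep}(\xi)\to\infty$ is exactly the hypothesis (i)–(iii) of [8], Theorem 2.1. Larger values of $h$ admit flat or tight groups of up to $h$ outliers. For $h=q$, the outliers only have to stay away from the means.

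Let $\succeq$ denote the Löwner order. By Steiner's formula, disjoint subsets $G_1,G_2,\dots$ of $C$ satisfy
$$W(C)\succeq\sum_lW(G_l),\qquad\text{and}\qquad W(\{i,i'\})=\tfrac12(x_i-x_{i'})(x_i-x_{i'})^{\mathrm T}.\tag{2}$$
In particular, $W(C)\succeq B(C):=\sum_{k=1}^gW(C\cap I_k)$, a matrix that depends on the noise alone. The proof in [8] needs one summand of $B(C)$ to be regular. We use only the regularity of the sum.

### 2.1 Theorem

*Let $d,g\ge2$, let the noise be Lebesgue continuous, and let $N_j$, $b_j$, $q$, and $h$ be fixed as above.*

*(a) If $b\ge d+g+h$ then, $P$-a.s., there is a number $s_0$ such that recovery holds for all configurations with $\operatorname{sep}(\xi)\ge s_0$.*

*(b) If $b<d+g+h$ then there is a non-random sequence of configurations with $\operatorname{sep}\to\infty$ such that, $P$-a.s., no natural labelling is optimal for infinitely many of its terms.*

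*(c) If $b\ge d+\max(1,h)$ then the probability of recovery tends to $1$ along every non-random sequence of configurations with $\operatorname{sep}\to\infty$.*

*(d) If $b<d+\max(1,h)$ then it tends to $0$ along some such sequence.*

*The data sets in (b) and (d) can be chosen $P$-a.s. in general position.*

**Proof.** Put $\zeta=\max_i\|z_i\|$. Call a set of objects *pure* if it is contained in one of $I_1,\dots,I_g$. An admissible labelling with pure clusters retains all $r$ regular objects. Its $g$ clusters then cover the $g$ populations, so it is natural. There are finitely many labellings and the entropy is bounded. For (a) and (c) it is therefore enough to show, for each set $C$ with $\#C\ge b$, that $\det W(C)$ diverges with the separation unless $C$ is pure. Indeed, for pure $C$ this determinant is $P$-a.s. positive and does not depend on the configuration.

If $C$ contains more than $h$ outliers then (2) gives $\det W(C)\ge\sigma_h\ge\operatorname{sep}(\xi)$. In the proofs of (a) and (c) we may thus assume that $C$ is not pure and contains at most $h$ outliers.

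(a) The set $C$ has at least $d+g$ regular members. By Lemma A.2, the smallest eigenvalue $\lambda$ of $B(C)$ is $P$-a.s. positive. It does not depend on $\xi$. Moreover, $C$ has two members from different sets $I_0,\dots,I_g$, and their distance is at least $\operatorname{sep}(\xi)-2\zeta$. If this number is positive, (2) implies
$$\det W(C)\ge\tfrac12\lambda^{d-1}(\operatorname{sep}(\xi)-2\zeta)^2 .$$
This proves (a).

(c) Now $C$ has at least $d+1$ members, of which at least $d$ are regular. Choose distinct $i_0,\dots,i_d\in C$ such that $i_1,\dots,i_d$ are regular and $i_0,i_1$ belong to different sets $I_0,\dots,I_g$. If $C$ contains an outlier, it can serve as $i_0$. By Lemma A.2,
$$\det W(C)\ge(2d)^{-d}(D_1\cdots D_d)^2,$$
where $D_1=\|x_{i_1}-x_{i_0}\|\ge\operatorname{sep}(\xi)-2\zeta$ and $P[D_l\le w]\le Q(w)$. The function $Q$ does not depend on $\xi$, and $Q(w)\to0$ as $w\to0$. Hence $\det W(C)\to\infty$ in probability.

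The negative parts use two completion steps. Fix $j$ with $b_j=b$.

First, any set $C$ of $b$ objects is the $j$th cluster of an admissible labelling $\boldsymbol\ell_C$ whose other clusters consist of regular objects. This is because at least $r-b$ regular objects lie outside $C$, $r-b\ge\sum_{l\ne j}b_l$, and $g\ge2$.

Second, let $s>0$, the means, and the first $h$ outliers be given, any $\min(d,h)$ of the latter being affine independent. Then the remaining outliers can be placed at distance $>s$ from all means and so that $\sigma_h>s$. To see this we may assume $h<q$, so that $h\ge d$. Append the outliers one at a time in the form $\kappa u$, where $u$ is parallel to none of the hyperplanes spanned by $d$ earlier outliers. For large $\kappa$, the new point is far from the means and spans an arbitrarily large volume with any $d$ earlier outliers. In particular, any $d$ outliers remain affine independent. The last member of any set of $h+1$ outliers is an appended point, so (2) gives $\sigma_h>s$.

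(b) Put $c=\min(b,d+g-1)$, so that $b-c\le h$. Fix an object $a_k\in I_k$ for each $k\in1..g$. Let $C$ consist of

- $\min(c,g)$ of the objects $a_k$, among them $a_j$;
- $\max(c-g,0)\le d-1$ further objects of $I_j$;
- the first $b-c$ outliers.

Fix a realization of the noise with $T^\circ$ finite, and an integer $s\ge1$. There is a linear hyperplane $F$ that contains the differences $z_i-z_{a_j}$ for all the further objects $i$. Since $\dim F\ge1$, it contains points $v_1,\dots,v_g,w_1,\dots,w_h$ with mutual distances $>s+2\zeta$ such that any $\min(d,h)$ of the $w_l$ are affine independent. Put $m_k=v_k-z_{a_k}$, take the $w_l$ as the first $h$ outliers, and complete the outliers as above. The resulting configuration has separation $>s$, and all observations of $C$ lie in $F$.

The function $\exp T(\boldsymbol\ell_C)$ is continuous in the configuration and vanishes at the one just constructed. Hence
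$$O_s=\{\xi\mid\operatorname{sep}(\xi)>s,\ T(\boldsymbol\ell_C)<T^\circ\}$$
is $P$-a.s. open and non-empty. The rational configurations with outliers in general position form a countable dense set. Some non-random finite set $\Xi_s$ of them, all with separation $>s$, therefore meets $O_s$ with probability at least $1-2^{-s}$. List $\Xi_1,\Xi_2,\dots$ one after the other. By the Borel–Cantelli lemma, this sequence has the property claimed.

(d) Since $b\ge d+1$, the hypothesis means $2\le b-d+1\le h$. Let $C$ consist of $d-1$ regular objects and the first $b-d+1$ outliers. Given an integer $s\ge1$, fix the means and a point $w$ with mutual distances $>s+1$. Place the first $h$ outliers at $w+\eta u_1,\dots,w+\eta u_h$, where the $u_l$ are in general position in the unit ball.

As $\eta\to0$, the observations of $C$ collapse to at most $d$ points, so that $\det S(C)\to0$. The other terms of $T(\boldsymbol\ell_C)$ do not change. Hence $P[T(\boldsymbol\ell_C)<T^\circ]\ge1-1/s$ for some $\eta\in(0,1)$. Completing the outliers does not affect this event and gives a configuration with separation $>s$.

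In both constructions, the configurations are non-random and their outliers are in general position. So the data are $P$-a.s. in general position. □

The gap between (a) and (c) comes from the means. If they may be aligned with the noise, or run through sufficiently many positions, each population contributes one member to a flat cluster for free.

On the line there is no such gap. For $d=1$, the proof of (a) needs no eigenvalue bound and works as soon as $b\ge1+\max(1,h)$. The proof of (d) shows that this is necessary.

## 3 Consistency as sample size and separation grow together

The number $s_0$ in Theorem 2.1(a) depends on $r$, and the smallest determinant of an admissible cluster may tend to zero as $r$ grows. We now show that nearly flat clusters nevertheless do no harm. They can lower the criterion by only $O(r)$, and this does not pay for uniting two distant populations.

From now on $d\ge1$, and the noise is centered and has *bounded densities and finite covariance matrices* $V_1,\dots,V_g$. Put
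$$\|x\|_k=(x^{\mathrm T}V_k^{-1}x)^{1/2},\qquad E_k(\rho)=\{x\mid\|x-m_k\|_k\le\rho\}.$$
A configuration is *$\rho$-separated* if the ellipsoids $E_1(\rho),\dots,E_g(\rho)$ are pairwise disjoint and contain no outlier. Given constants $\alpha,L>0$, we impose two conditions on the sizes:

(C1) $N_k\ge\max_jb_j+\alpha r$ for all $k\in1..g$;

(C2) $b\ge d+g+h$ and $h\ln\dfrac{er}{b-h}\le Lr$.

The second part of (C2) holds with $L=1$ whenever $h\le r/\ln(er)$ or $b\ge2h$. So for $h=\min(d,q)$ and large $r$, (C2) is just the minimal constraint of Theorem 2.1, and the number of outliers is unrestricted. At the other extreme, $h=q$, any number $q\le\min_kN_k-2\alpha r$ is allowed for large $r$, with $b_j=q+\lfloor\alpha r\rfloor$ and $L=\ln(2e/\alpha)$.

We shall use the inequality behind the reduction step of [8], Proposition 3.1. Given a labelling $\boldsymbol\ell^*$ with regular scatter matrices, define from its clusters the scores
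$$\varphi_k(x)=(x-\bar x(C_k))^{\mathrm T}S(C_k)^{-1}(x-\bar x(C_k))+\ln\det S(C_k)-2\theta\ln\frac{n_k}r .$$
Normal ML estimation and the entropy inequality show that every labelling $\boldsymbol\ell$ that retains $r$ objects satisfies
$$T(\boldsymbol\ell)+rd\le\sum_{i:\ell_i\ne0}\varphi_{\ell_i}(x_i),\quad\text{with equality for }\boldsymbol\ell=\boldsymbol\ell^*.\tag{3}$$

### 3.1 Theorem

*Let the noise be as just described, let $\alpha,L>0$, and let $0<\varepsilon<1$. There are constants $\rho_0$ and $K$, depending only on these numbers and the noise distributions, and a $P$-a.s. finite random number $r_0$ with the following property.*

*Let $r\ge r_0$ and $\rho\ge\rho_0$, let the sizes satisfy (C1) and (C2), and let the configuration be any $\rho$-separated one with $\sigma_h\ge\rho_0$. Then the clusters of every optimal labelling can be numbered so that, for all $k\in1..g$:*

*(a) Every $i\in I_k$ with $\|z_i\|_k\le(1-\varepsilon)\rho$ belongs to $C_k$.*

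*(b) With $J_l=\{i\in I_l\mid\|z_i\|_l>(1-\varepsilon)\rho\}$ and $\tau=\frac1r\sum_{l=1}^g\sum_{i\in J_l}\|z_i\|_l^2$,*
$$\|\bar x(C_k)-\bar x(I_k)\|+\|S(C_k)-S(I_k)\|\le K\tau .$$

*(c) If one non-random configuration with $q\le r^L$ is given for each $r$, then $b\ge d+g+h$ in (C2) may be relaxed to $b\ge d+\max(1,h)$. In this case $r_0$ depends also on the sequence of configurations.*

**Proof.** The phrase "for large $r$" refers to finitely many almost sure events, namely those of Lemma B.1 and instances of the strong law for the noise sequences. Except in Case (c), they do not involve the configuration. We choose a small number $\delta>0$ first and $\rho_0\ge1$ afterwards. The constants $K_1,K_2,K_3$ depend on neither.

*Step 1: no cluster gains more than $O(r)$.* Let $C$ be a cluster of an admissible labelling, with $c$ regular members and $t$ outliers. If $c\ge\min(b-h,d+g)$ then Lemma B.1(b), or Lemma B.1(c) in Case (c), gives
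$$\#C\ln\det S(C)\ge-K_1(c+t)\ln\frac{er}c .\tag{4}$$
This is the only place where the first part of (C2) is needed. Note that $c\ln(er/c)\le r$. There are three cases.

- If $t\le h$ then $c\ge b-h$, and the right side of (4) is at least $-K_1(1+L)r$ by (C2).
- If $t>h$ and $c\ge(d+g)t$ then (4) applies, and its right side is at least $-2K_1r$.
- If $t>h$ and $c<(d+g)t$ then (2) gives $\det S(C)\ge(t/\#C)^d\sigma_h\ge(d+g+1)^{-d}$.

So each cluster contributes at least $-\text{const}\cdot r$ to (1). The entropy is non-negative, and $T^\circ\le\text{const}\cdot r$ for large $r$ by the strong law. Consequently, there is $K_2>0$ such that every cluster $C$ of an optimal labelling satisfies
$$\#C\ln\det S(C)\le K_2r.\tag{5}$$
For the rest of the proof we fix an optimal labelling.

*Step 2: no cluster is substantially mixed.* We claim that, for any given $\delta>0$, the following hold if $\rho_0$ and $r$ are large.

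(A) No cluster has both $\delta r$ or more members in a population $I_k$ and $\delta r$ or more members outside $I_k$.

(B) No cluster contains $\delta r$ or more outliers.

By (5), a cluster $C$ that violates either claim has $\det S(C)\le e^{K_2/\delta}$.

Suppose that $C$ violates (A). If $\rho_0$ and $r$ are large, at most $\delta r/2$ regular observations lie outside the ellipsoid $E_l(\rho_0/2)$ of their own population. Hence $C$ has at least $\delta r/2$ members in $E_k(\rho_0/2)$. By $\rho$-separation, it also has at least $\delta r/2$ members outside $E_k(\rho)$. Form disjoint pairs with one member of each kind. The $\|\cdot\|_k$-distance within each pair is at least $\rho_0/2$, so (2) gives
$$\operatorname{tr}S(C)\ge\delta\,\lambda_{\min}(V_k)\rho_0^2/16 .$$
By Lemma B.1(a), applied to $C\cap I_k$, all eigenvalues of $S(C)$ are at least $\gamma\delta^{d+2}$. Thus
$$\det S(C)\ge(\gamma\delta^{d+2})^{d-1}\,\frac{\delta\,\lambda_{\min}(V_k)\rho_0^2}{16d},$$
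which exceeds $e^{K_2/\delta}$ for large $\rho_0$. This proves (A).

Suppose that $C$ contains $t\ge\delta r$ outliers. If $t>h$ then $\det S(C)\ge\delta^d\rho_0$, again a contradiction for large $\rho_0$. If $t\le h$ then $h\ge\delta r$, and (C2) yields $b-h\ge re^{-L/\delta}$. Hence $C$ has at least $re^{-L/\delta}/g$ members in some population. This contradicts (A) with $\min(\delta,e^{-L/\delta}/g)$ in place of $\delta$, and (B) follows.

*Step 3: clusters match populations.* Let $\delta\le\alpha/(4g)$. The number of discarded regular objects equals the number of retained outliers, which is less than $g\delta r$ by (B). Since $N_k\ge\alpha r$, each population has at least $\delta r$ members in some cluster. By (A), different populations lead to different clusters. After renumbering,
$$\#(C_k\setminus I_k)<\delta r,\qquad\#(I_k\setminus C_k)<2g\delta r,\qquad n_k\ge\max_jb_j+\alpha r/2 .\tag{6}$$
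In particular, the renumbered labelling is admissible, and for large $r$ it stays so when one object changes its cluster.

*Step 4: the parameters are nearly correct.* In this step, $o(1)$ stands for quantities that are bounded, for large $r$, by a non-random function of $\delta$ that vanishes as $\delta\to0$.

Splitting at $\|z_i\|^2=\delta^{-1/2}$ and using the strong law, we see that $\frac1r\sum\|z_i\|^2=o(1)$ uniformly over all sets of at most $2g\delta r$ regular objects. By (6) and the strong law, $G_k=C_k\cap I_k$ therefore satisfies
$$\bar x(G_k)=m_k+o(1),\qquad S(G_k)=V_k+o(1),\qquad\#G_k/n_k=1+o(1).$$
With $y_k=\bar x(G_k)-\bar x(C_k)$, Steiner's formula gives
$$S(C_k)\succeq\frac{\#G_k}{n_k}\big(S(G_k)+y_ky_k^{\mathrm T}\big).\tag{7}$$
So all eigenvalues of $V_k^{-1}S(C_k)$ are at least $1-o(1)$. On the other hand, $n_k/r=N_k/r+o(1)$, and the optimal value of (1) is at most $T^\circ$. Hence
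$$\sum_{k=1}^g\frac{n_k}r\ln\det\big(V_k^{-1}S(C_k)\big)\le o(1).$$
As $n_k/r\ge\alpha/2$, all these eigenvalues are $1+o(1)$. Thus $S(C_k)=V_k+o(1)$. Now (7) shows $y_k=o(1)$, that is, $\bar x(C_k)=m_k+o(1)$.

We can therefore fix $\delta$ so small that the scores of the optimal labelling satisfy, for all $x\in\mathbb R^d$ and $k\in1..g$,
$$\Big(1-\frac\varepsilon4\Big)\|x-m_k\|_k^2-K_3\le\varphi_k(x)\le\Big(1+\frac\varepsilon4\Big)\|x-m_k\|_k^2+K_3 .\tag{8}$$
We then fix $\rho_0$ as required in Step 2 and such that $\rho_0^2>4K_3/\varepsilon$ and $(1-\varepsilon)\rho_0\ge1$.

*Step 5: the cores are correctly labelled.* Let $i\in C_j$. By (6), it is admissible to move $i$ to any cluster $C_k$. It is also admissible to discard $i$ and to put a discarded object $i'$ into $C_k$. Optimality and (3) imply
$$\varphi_j(x_i)\le\varphi_k(x_i)\quad\text{and}\quad\varphi_j(x_i)\le\varphi_k(x_{i'})\qquad(k\in1..g,\ i'\text{ discarded}).\tag{9}$$
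Now let $i\in I_k$ with $\|z_i\|_k\le(1-\varepsilon)\rho$. For all $j$ and all $y\notin E_j(\rho)$, (8) gives
$$\varphi_k(x_i)\le\Big(1-\frac{3\varepsilon}4\Big)\rho^2+K_3<\Big(1-\frac\varepsilon4\Big)\rho^2-K_3\le\varphi_j(y).\tag{10}$$
For $j\ne k$ we may take $y=x_i$, so the first part of (9) excludes $i\in C_j$. If $i$ were discarded, some cluster $C_j$ would contain an outlier $y$, and (10) would contradict the second part of (9). This proves (a).

*Step 6: the bound (b).* By (a), $I_k\setminus C_k\subseteq J_k$. Assign to each $i\in C_k\setminus I_k$ a regular partner $i'$ as follows. If $i$ is regular, put $i'=i$. Otherwise use a fixed bijection from the retained outliers to the discarded regular objects.

This assignment is one-to-one, and $i'\in J_l$ for the population $l$ of $i'$. By (9), $\varphi_k(x_i)\le\varphi_l(x_{i'})$. Since $\|z_{i'}\|_l\ge1$, (8) yields $\|x_i-m_k\|^2\le\text{const}\cdot\|z_{i'}\|_l^2$. Hence
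$$\sum_{i\in C_k\triangle I_k}\big(1+\|x_i-m_k\|^2\big)\le\text{const}\cdot r\tau .$$
So the sums of $1$, $x_i-m_k$, and $(x_i-m_k)(x_i-m_k)^{\mathrm T}$ over $C_k$ differ from those over $I_k$ by at most $\text{const}\cdot r\tau$. Both sets have at least $\alpha r/2$ members, and the corresponding averages are bounded by Step 4 and the strong law. This proves (b). Case (c) was included in Step 1. □

Call an object *mislabelled* if it is a retained outlier or belongs to some $I_k\setminus C_k$, $k\ge1$. By Part (a), the number of mislabelled objects is at most
$$2\sum_l\#J_l\le2r\tau.\tag{11}$$

### 3.2 Corollary

*Let the noise be as in Theorem 3.1, let $r\to\infty$ subject to (C1) and (C2), and let $\rho_0$ be the constant for $\varepsilon=1/2$. Assume that the configurations, which may depend on the noise, are $\rho_r$-separated with $\sigma_h\ge\rho_0$.*

*(a) If $\rho_r\to\infty$, at any rate, then $P$-a.s. the optimal labellings, suitably numbered, mislabel $o(r)$ objects and satisfy $\bar x(C_k)-m_k\to0$ and $S(C_k)\to V_k$ for all $k\in1..g$.*

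*(b) If the noise is bounded then a sufficiently large constant value of $\rho_r$ ensures, $P$-a.s., recovery for all large $r$.*

**Proof.** In Case (a), the strong law gives for every integer $R$
$$\limsup_r\tau\le\sum_k\mathbb E\big[\|Z_1^{(k)}\|_k^2;\ \|Z_1^{(k)}\|_k>R\big].$$
Hence $\tau\to0$, and the claims follow from (11), Theorem 3.1(b), and the strong law. In Case (b), all sets $J_l$ are empty. □

In the setting of [8], the $b_j$ are fixed, $h=\min(d,q)$, and $N_k/r\to p_k>0$. Then (C1) and (C2) hold for large $r$ as soon as $b\ge d+g+\min(d,q)$. So Corollary 3.2(a) replaces the iterated limit of [8], Theorem 2.1(b), with an arbitrary joint limit. For $d\ge2$, Parts (b) and (d) of our Theorem 2.1, applied for each $r$, show that neither lower bound on $b$ in Theorem 3.1 can be reduced.

## 4 The separation needed for normal populations

For normal noise, Theorem 3.1 is precise enough to locate the threshold of exact recovery.

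### 4.1 Theorem

*Let $Z_i^{(k)}\sim N_d(0,V_k)$, let $0<\varepsilon<1$, and let $r\to\infty$ subject to (C1). In (a) and (b), assume also (C2) and that $\sigma_h$ exceeds a sufficiently large constant, which depends only on $\varepsilon$, $\alpha$, $L$, and the $V_k$.*

*(a) Let the configurations be $\rho_r$-separated, with non-random $\rho_r\to\infty$. With probability tending to $1$, every optimal labelling, suitably numbered, mislabels at most $r\exp(-(1-\varepsilon)\rho_r^2/2)$ objects.*

*(b) $P$-a.s., for all large $r$, recovery holds for all $(1+\varepsilon)\sqrt{2\ln r}$-separated configurations.*

*(c) Let sizes and configurations be non-random, and let none of the configurations be $(1-\varepsilon)\sqrt{2\ln r}$-separated. Then the probability of recovery tends to $0$.*

**Proof.** The variables $\|Z_i^{(k)}\|_k^2$ are $\chi^2_d$-distributed, and $P[\chi_d^2>u]=\exp(-u/2+O(\ln u))$ as $u\to\infty$. A standard consequence, by the Borel–Cantelli lemma, is
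$$\max_{i\le N}\|Z_i^{(k)}\|_k\big/\sqrt{2\ln N}\longrightarrow1,\quad P\text{-a.s.}\tag{12}$$

(a) Apply Theorem 3.1 with $\varepsilon/4$. The expectation of $\sum_l\#J_l$ is at most $gr\,P[\chi^2_d>(1-\varepsilon/2)\rho_r^2]$. The claim follows from (11) and Markov's inequality.

(b) Apply Theorem 3.1 with a number $\varepsilon'$ such that $(1-\varepsilon')(1+\varepsilon)>1$. By (12), all sets $J_l$ are empty for large $r$.

(c) Put $\rho=(1-\varepsilon)\sqrt{2\ln r}$. Passing to subsequences, we may assume that one of the following two cases occurs for all $r$, with fixed indices.

Suppose first that $E_k(\rho)$ contains an outlier $y$. By (12) and (C1), for large $r$ some $i\in I_k$ has $\|z_i\|_k\ge(1-\varepsilon/2)\sqrt{2\ln r}$. By the strong law, the scores of the natural labelling eventually satisfy (8) with any positive number in place of $\varepsilon/4$. Hence $\varphi_k(y)<\varphi_k(x_i)$ for large $r$. Exchanging $y$ and $x_i$ preserves the cluster sizes and, by (3), strictly lowers the criterion.

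Suppose next that $y\in E_j(\rho)\cap E_k(\rho)$ with $j\ne k$. Let $U$ be the ball of radius $1/\rho$ about $y$. Each of the two population densities $f_j,f_k$ varies on $U$ by a bounded factor. Each gives $U$ a probability of at least $\text{const}\cdot\rho^{-d}r^{-(1-\varepsilon)^2}$. So the numbers $M_j$ and $M_k$ of their observations in $U$ tend to infinity in probability.

Let $Y$ be the unordered set of these $M_j+M_k$ points. Condition on $Y$ and, for each population, on the unordered set of its observations not in $Y$. This determines $M_j$, $M_k$, and the unordered data set, hence also the optimal partitions. The subset $A\subseteq Y$ that comes from population $j$ has, among the subsets of size $M_j$, conditional probability proportional to
$$\prod_{x\in A}f_j(x)\prod_{x\in Y\setminus A}f_k(x).$$
Exchanging a point of $A$ with a point of $Y\setminus A$ multiplies this weight by at least a constant $\kappa>0$. There are $M_jM_k$ such exchanges, and they give distinct subsets. So no subset has conditional probability above $1/(1+\kappa M_jM_k)$.

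Recovery requires that the optimal partition be unique and that $A$ be the trace on $Y$ of one of its $g$ clusters. Its probability is therefore at most $\mathbb E[g/(1+\kappa M_jM_k)]$, which tends to $0$. □

The last argument applies to every procedure that uses only the unordered data, even if it knows the parameters. Without outliers, the supremum of the possible values $\rho_r$ is asymptotically half the signal-to-noise ratio of Chen and Zhang [4]. The exponent in (a) thus agrees with their minimax lower bound.

The second part of (C2) cannot simply be dropped from (b). Take $N_k\sim r/g$, $h=q=\lfloor\kappa r\rfloor$ with a small $\kappa>0$, and $b_j=d+g+h$. Place all outliers at one point. Choose this point and the means of norm $O(\sqrt{\ln r})$, so that the configuration is $2\sqrt{2\ln r}$-separated. The set $C$ of all outliers and $d+g$ regular objects has $\operatorname{tr}S(C)=O((\ln r)/r)$, while every scatter matrix has trace $O(\ln r)$. Hence $T(\boldsymbol\ell_C)\le-(\kappa d-o(1))\,r\ln r$, which is eventually below $T^\circ=O(r)$.

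## Appendices

### A Scatter matrices and random differences

#### A.1 Lemma

*Every set $A$ of more than $h$ outliers satisfies $\det S(A)\ge\sigma_h$.*

**Proof.** For a set of $t\ge2$ points, the scatter matrix is $\frac{t-1}{2t}$ times the average of $(x_i-x_{i'})(x_i-x_{i'})^{\mathrm T}$ over its pairs. This factor increases with $t$. So $S(A)$ dominates the average of $S(A')$ over the subsets $A'\subseteq A$ of size $h+1$. The claim follows since $\det^{1/d}$ is increasing and concave on the positive semi-definite matrices. □

The concentration of the noise near hyperplanes is measured by
$$Q(w)=\sup\big\{P[\,|v^{\mathrm T}Z_1^{(k)}-a|\le w\,]\ \big|\ k\in1..g,\ \|v\|=1,\ a\in\mathbb R\big\}.$$
Let $i_1,\dots,i_d$ be distinct regular objects. We consider two kinds of systems of differences $y_1,\dots,y_d$.

- In an *internal* system, $y_l=z_{i_l}-z_{a_l}$, where $a_l\notin\{i_1,\dots,i_d\}$ belongs to the same population as $i_l$.
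- In a *rooted* system, the configuration is non-random and $y_l=x_{i_l}-x_{i_0}$, where $i_0$ is any further object.

In both cases, $D_l$ denotes the distance of $y_l$ from the linear span of $y_1,\dots,y_{l-1}$.

#### A.2 Lemma

*(a) $Q(w)\to0$ as $w\to0$. If the noise has bounded densities and finite second moments then $Q(w)\le Mw^{2/(d+1)}$ for a constant $M$ and all $w>0$.*

*(b) For both kinds of systems, $P[D_l\le w]\le Q(w)$.*

*(c) A set $C$ with at least $d+g$ regular members contains the objects of an internal system, and $\det B(C)\ge(2d)^{-d}(D_1\cdots D_d)^2$. If a set $C$ contains the objects of a rooted system, the same lower bound holds for $\det W(C)$.*

**Proof.** (a) A slab $\{|v^{\mathrm T}z-a|\le w\}$ meets the ball $\{\|z\|\le R\}$ in a set of volume at most $2w(2R)^{d-1}$. The first claim follows from tightness and the absolute continuity of the integral. Under the additional assumptions, $Q(w)\le\text{const}\cdot(R^{-2}+wR^{d-1})$, and we take $R=w^{-1/(d+1)}$.

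(b) The vector $z_{i_l}$ is independent of $(y_1,\dots,y_{l-1},\,y_l-z_{i_l})$. Condition on the latter and choose a unit vector $v$ orthogonal to $y_1,\dots,y_{l-1}$. Then $D_l\ge|v^{\mathrm T}y_l|$, and the definition of $Q$ applies.

(c) Select one member of $C$ from each population that meets $C$. These serve as the objects $a_l$, and at least $d$ regular members remain to serve as $i_1,\dots,i_d$. By (2), $B(C)\succeq\frac12y_ly_l^{\mathrm T}$ for each $l$, so that $B(C)\succeq\frac1{2d}\sum_ly_ly_l^{\mathrm T}$. The last sum has determinant $(D_1\cdots D_d)^2$. The argument for $W(C)$ is the same. □

### B A uniform lower bound for the scatter matrices of clusters

The following lemma counts observations in thin slabs. This device is familiar from the study of degenerate mixture likelihoods, see e.g. Chen and Tan [3]. We use the Vapnik–Chervonenkis inequality in the following form, see [7], Theorem 12.5 and Chapter 13. For a class of sets of finite VC dimension $\nu$ and $r$ i.i.d. observations, the probability that some set of the class has a relative frequency differing from its probability by more than $u$ is at most $8(r+1)^\nu e^{-ru^2/32}$. The slabs in $\mathbb R^d$ form such a class.

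#### B.1 Lemma

*Let the noise have bounded densities and finite second moments. There are constants $\gamma,K_1>0$ such that, $P$-a.s., for all large $r$, the following hold for all population sizes with sum $r$ and all configurations.*

*(a) If $G\subseteq I_k$, $k\ge1$, has $c\ge r^{3/4}/g$ members then $\lambda_{\min}(W(G))\ge\gamma r(c/r)^{d+2}$.*

*(b) If $\#C\le r$ and $C$ has $c\ge d+g$ regular members then $\ln\det S(C)\ge-K_1\ln(er/c)$.*

*(c) Along a given non-random sequence of configurations with $q\le r^L$, Part (b) holds $P$-a.s. for large $r$ already if $c\ge d$ and $d+1\le\#C\le r$. Here $K_1$ depends also on $L$.*

**Proof.** All events below refer to the first $r$ terms of each noise sequence, so they do not depend on the population sizes.

(a) Take $u=r^{-1/3}$ in the Vapnik–Chervonenkis inequality and apply the Borel–Cantelli lemma. Then, $P$-a.s. for large $r$, every slab $\{|v^{\mathrm T}z-a|\le w\}$ contains at most $rMw^{2/(d+1)}+r^{2/3}$ of the vectors $Z_1^{(k)},\dots,Z_r^{(k)}$. For $w^2=(c/(4Mr))^{d+1}$ and large $r$, this number is at most $c/2$. Choosing for $a$ the mean of $v^{\mathrm T}z_i$ over $G$, we obtain for every unit vector $v$
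$$v^{\mathrm T}W(G)v\ge\frac c2\Big(\frac c{4Mr}\Big)^{d+1}.$$

(b) If $c\ge r^{3/4}$ then $C$ has at least $c/g$ members in one population. By (a) and (2), $\lambda_{\min}(S(C))\ge\gamma(c/(gr))^{d+2}$, which implies the claim.

Let now $c<r^{3/4}$. There are at most $(gr)^{2d}$ internal systems. By Lemma A.2, the probability that one of them has some $D_l\le r^{-p}$ is at most $d(gr)^{2d}Mr^{-2p/(d+1)}$. This is summable in $r$ for a large constant $p$. Hence, $P$-a.s. for large $r$, Lemma A.2(c) gives
$$\det S(C)\ge r^{-d}\det B(C)\ge(2dr)^{-d}r^{-2dp}.$$
The claim follows since $\ln r\le4\ln(r/c)$.

(c) Only the case $c<r^{3/4}$ needs a new argument. The set $C$ contains the objects of a rooted system, and there are at most $(gr+r^L)^{d+1}$ such systems. So the preceding estimate applies with $W(C)$ in place of $B(C)$ and a larger value of $p$. □
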